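# Optimal Regret in One Pass: Certified Thompson Sampling with Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling with Stochastic Approximation (TS-SA; Wang et al., 2025) learns from likelihood gradients, stores no rewards, and has regret $O(\sqrt{KT\log T})$ under log-concavity and smoothness. We show that the same memory and gradient budget suffice for optimal regret. Our algorithm, Certified TS-SA, clips its samples using a quadratic lower bound on the log-likelihood ratio. This bound is built from gradients alone and becomes tight at the hardest alternative. The algorithm does not know the horizon, stores $O(d)$ numbers per arm, and evaluates at most $t$ gradients in the first $t$ rounds. It attains the exact Lai–Robbins–Burnetas–Katehakis constant on every instance, although the model need not be an exponential family. It also has regret $O(\sqrt{vKT})$ plus lower-order terms, where $v$ is the largest Cramér–Rao variance at the unknown parameters and the leading constant is universal. A lower bound shows that this scale is optimal in every admissible family. Neither result needs a regularity assumption in the reward variable.

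## 1 Introduction

In a multi-armed bandit, a learner must identify the best of $K$ actions while paying for every inferior choice. Thompson Sampling (TS) (Thompson, 1933) does this by acting greedily on a posterior draw. Outside conjugate models, such draws are expensive. Langevin approximations (Mazumdar et al., 2020) need only likelihood gradients, but they revisit the reward history.

Wang, Zheng, Lin, Deng and Xu (2025) removed the history. Their algorithm, TS-SA, advances one stochastic approximation (SA) chain per arm. Its regret over $T$ rounds is $O(\sqrt{v^{\rm W}KT\log T}+K\Delta_{\max})$, where $v^{\rm W}$ is an inflated sampling variance and $\Delta_{\max}$ is the largest gap. This leaves three gaps to optimality: (1) the worst-case bound has an extra logarithm; (2) $v^{\rm W}$ grows with the condition number and the initial error; and (3) the coefficient of $\log T$ in the instance-dependent bound is far above the information-theoretic limit.

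The third gap is the hardest to close. The optimal coefficient is determined by likelihood ratios, and outside exponential families these are generally not functions of a running mean. A one-pass learner must therefore discard each observation before it knows which likelihood ratio it will need.

We introduce Certified TS-SA (CTS-SA), which runs an additional SA chain to find the relevant alternative parameter. Gradients along this chain give a quadratic lower bound on the entire log-likelihood ratio. The bound takes $O(d)$ memory for a $d$-dimensional parameter, and it loses no information to first order.

**Our contributions** are as follows.

- **Algorithm design.** CTS-SA is anytime, uses $O(Kd)$ memory, and discards each observation in the round in which it arrives. It evaluates no likelihood values, Hessians or divergences. Its cumulative gradient count never exceeds that of TS-SA.
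- **Exact asymptotic optimality.** On every instance, its regret divided by $\log T$ converges to the optimal constant.
- **Minimax optimality at the Cramér–Rao scale.** Its worst-case bound has leading term $C\sqrt{vKT}$, where $C$ is universal and $v$ is learned from the data. We prove a matching lower bound. The finite-time guarantees also imply both regret bounds of Wang et al. up to universal factors, under fewer assumptions.

## 2 Related Work

**Randomized Exploration.** MOSS attains the minimax rate $\sqrt{KT}$ (Audibert and Bubeck, 2009). Later index policies (Ménard and Garivier, 2017; Lattimore, 2018) and variants of TS (Jin et al., 2021, 2022, 2023) are also asymptotically optimal. Their exact constants concern Gaussian or one-parameter exponential families, where the sample mean is sufficient. In the model of Wang et al., sub-Gaussian guarantees for sample means scale with a variance proxy that can be arbitrarily larger than $v$ (Remark 5.8). Langevin TS treats log-concave likelihoods directly, with non-sharp constants (Mazumdar et al., 2020; Zheng et al., 2024).

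Our sampling rule combines known devices: randomized confidence widths (Vaswani et al., 2020), clipping (Jin et al., 2021), occasional exploration (Jin et al., 2022, 2023), and exploration levels that depend on the other arms' counts (Lattimore, 2018). Its analysis uses the comparison argument of Agrawal and Goyal (2017) and self-bounding as in Zimmert and Seldin (2021).

**Asymptotic Optimality.** The lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Ramdas (2026) characterizes the models in which some policy attains it, without computational restrictions. Closest to our aim, Baudry et al. (2023) reduce the time and memory of optimal algorithms for bounded rewards by approximating the relevant divergence, in part through online learning. Vashishtha and Maillard (2026) obtain logarithmic regret, with a non-sharp constant, from a reservoir of logarithmic size. To our knowledge, no earlier algorithm attains the exact constant for the present class from gradients and $O(d)$ memory per arm.

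**Stochastic Approximation.** Iterate averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992). Online estimators give order-level guarantees in generalized linear bandits (Jun et al., 2017; Ding et al., 2021; Zhang et al., 2025). Our certificate relaxes the plug-in likelihood-ratio confidence set (Robbins and Siegmund, 1974; Emmenegger et al., 2023). It does so by summing quadratic minorants, a standard device in online optimization (Hazan et al., 2007). The new point is where to anchor these minorants so that the relaxation keeps the exact constant.

## 3 Preliminaries

**Multi-armed Bandit.** There are $K\ge2$ independent arms. Arm $a$ produces i.i.d. observations with positive density $p_a(\cdot\mid\theta_a^*)$ on some measure space, where $\theta_a^*\in\mathbb R^d$ is unknown. The reward is a function of the observation, and its mean under $\theta$ is $\phi_a^\top\theta$. The feature $\phi_a$ is known, and $B_a=\|\phi_a\|>0$. In Wang et al., the observation is the reward itself.

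Write $\mu_a=\phi_a^\top\theta_a^*$, $\mu^*=\max_a\mu_a=\mu_1$ and $\Delta_a=\mu^*-\mu_a$. Let $A_t$ be the arm played in round $t$, and let $\mathcal T_a(t)$ count the pulls of $a$ before that round. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{A_t}$.

**Information Quantities.** Set $\ell_a(x,\theta)=\log p_a(x\mid\theta)$ and $g_a=\nabla_\theta\ell_a$. Let $\mathcal I_a=\mathbb E[g_a(X,\theta_a^*)g_a(X,\theta_a^*)^\top]$ be the Fisher information. Define

$$
v_a=\phi_a^\top\mathcal I_a^{-1}\phi_a,\qquad
\mathcal K_a=\inf_{\theta:\,\phi_a^\top\theta>\mu^*}\mathrm{KL}\big(p_a(\cdot\mid\theta_a^*)\,\|\,p_a(\cdot\mid\theta)\big).
$$

Suppose an algorithm has expected regret $o(T^\eta)$ for every $\eta>0$ on every instance. Then

$$
\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal T_a(T+1)}{\log T}\ge\frac1{\mathcal K_a}\qquad\text{whenever }\Delta_a>0.\tag{1}
$$

See Burnetas and Katehakis (1996), or Lattimore and Szepesvári (2020, Theorem 16.2). The change-of-measure proof does not depend on the observation space.

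## 4 Certified Thompson Sampling with Stochastic Approximation

### 4.1 Algorithm Design

**Design Intuition.** An estimation step learns an arm's mean and its Cramér–Rao variance, which controls finite-time regret. A certificate step collects evidence that the arm is inferior, which gives the exact asymptotic constant.

We describe one arm and omit its index. The inputs are the constants $m,L,s$ of Assumption 5.1, a starting point $\theta_0$, and a guess $R$ for $\|\theta_0-\theta^*\|$. Set

$$
\kappa=\frac Lm,\quad D=LR^2+\frac{2ds}{m},\quad \bar v=\frac{32B^2D}{m},\quad \alpha=(150\,d\kappa^2D)^{-4},\quad G=\sqrt{\bar v/\alpha}.\tag{2}
$$

**Estimation Step.** The $n$th step receives an observation $X$, computes $g_n=g(X,\theta_{n-1})$, and sets

$$
\theta_n=\theta_{n-1}+\gamma_ng_n,\qquad \gamma_n=\frac1{2L+mn/2},\qquad \hat\mu(n)=\frac1n\sum_{j=0}^{n-1}\phi^\top\theta_j.\tag{3}
$$

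The same gradient is used to estimate $v=\max_w(2\phi^\top w-w^\top\mathcal Iw)$. Let $\tilde g_n$ be the projection of $g_n$ onto the centered ball of radius $16d\kappa\sqrt L$, and put $f_n(w)=2\phi^\top w-(\tilde g_n^\top w)^2$. Starting from $w_1=0$, update

$$
w_{n+1}=\Pi_{\{\|w\|\le B/m\}}\Big(w_n+\frac{\nabla f_n(w_n)}{257d^2\kappa^3m\sqrt n}\Big),\qquad \hat v(n)=\frac1n\sum_{j=1}^nf_j(w_j).\tag{4}
$$

The sampling width is the nondecreasing function

$$
\hat\psi_n(u)=\begin{cases}\sqrt{\min\{\bar v,\,500\,\hat v(n)_+\}\,u},&u\le\alpha,\\ \sqrt{\bar vu},&u>\alpha.\end{cases}
$$

**Certificate Step.** After $k$ such steps, the certificate is a quadratic $Q_k(\theta)=b_k+\frac{mk}2\|\theta-c_k\|^2$, with $b_0=0$ and $c_0=0$. Step $k$ receives an observation $X$, a target mean $y$, and the current iterate $\vartheta$ of (3). Let $P$ be the orthogonal projection onto $\phi^\perp$, and let $J_k=\lceil\log_2(k+1)\rceil$. Compute

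$$
\begin{aligned}
\lambda_k&=Pc_{k-1}+y\phi/B^2,\\
\hat\Lambda_k&=\frac1{J_k}\sum_{j=1}^{J_k}\Big\langle g\big(X,\lambda_k+\tfrac j{J_k}(\vartheta-\lambda_k)\big),\,\vartheta-\lambda_k\Big\rangle,\\
q_k(\theta)&=\hat\Lambda_k-\langle g(X,\lambda_k),\theta-\lambda_k\rangle+\tfrac m2\|\theta-\lambda_k\|^2,
\end{aligned}\tag{5}
$$

and set $Q_k=Q_{k-1}+q_k$. If $Q$ is the certificate of arm $a$ before round $t$, its *cap* is

$$
U_{a,t}=\sup\{\phi_a^\top\theta:\ Q(\theta)\le\beta_t\},\qquad \beta_t=\log(t\log^2t).
$$

The cap is $+\infty$ if $k=0$ and $-\infty$ if $b_k>\beta_t$. Otherwise it equals $\phi^\top c_k+B\sqrt{2(\beta_t-b_k)/(mk)}$.

> **Algorithm 1 (CTS-SA).** In rounds $1,\dots,K$, pull each arm once and make its first estimation step. In each round $t>K$:
>
> 1. Set $n_a=\lceil\mathcal T_a(t)/2\rceil$ and $\rho_{a,t}=\#\{b:n_b\ge n_a\}$. Let $y_t=\hat\mu_b(n_b)$ for a most-pulled arm $b$.
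> 2. Draw independent $E_{a,t}\sim\mathrm{Exp}(1)$ and set $x_{a,t}=(E_{a,t}-\log\rho_{a,t})_+$.
> 3. Form the samples $Y_{a,t}=\hat\mu_a(n_a)+\hat\psi_{a,n_a}\big((1+x_{a,t})/n_a\big)$.
> 4. Pull $A_t\in\arg\max_a\min\{Y_{a,t},U_{a,t}\}$ and observe $X_t$.
> 5. If arm $A_t$ has made $k$ certificate steps and $4(k+1)\le\log^2(t/K)$, make another with $X_t$ and $y_t$.
> 6. If this is an odd-numbered pull of $A_t$, make an estimation step with $X_t$. Discard $X_t$.
>
> Ties are broken by index.

### 4.2 A Constrained Population Target

Let $F(\theta)=-\mathrm{KL}(p(\cdot\mid\theta^*)\,\|\,p(\cdot\mid\theta))$. The chain (3) seeks the unconstrained maximizer of $F$. The certificate contains a second chain, because (5) implies

$$
Pc_k=Pc_{k-1}+\frac1{mk}Pg(X,\lambda_k).\tag{6}
$$

As $y_t\to\mu^*$, this recursion drives $\lambda_k$ to the maximizer $\lambda^*$ of $F$ on the hyperplane $\{\phi^\top\theta=\mu^*\}$.

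A quadratic minorant of $-F$ can be loose almost everywhere. However, one anchored at $\lambda^*$ has the correct value there and a gradient normal to the hyperplane. For a suboptimal arm, its minimum over $\{\phi^\top\theta\ge\mu^*\}$ is therefore exactly $\mathcal K_a$. Lemma 5.4 gives the corresponding statement for the empirical certificate.

### 4.3 Comparison with TS-SA

**Markov Chain Structure.** Recursion (3) is the TS-SA recursion without the injected Langevin noise. All randomization takes place at arm selection.

**Gradient Cost.** By round $t\ge K$, estimation has used at most $(t+K)/2$ gradients. An arm with $k\ge1$ certificate steps has used at most $\sum_{j\le k}(j+1)=k(k+3)/2$ further gradients. Step 5 guarantees

$$t/K\ge e^{2\sqrt k}\ge(k+3/2)^2\ge k(k+3)+1.$$

Certificates thus use at most $(t-K)/2$ gradients, and **the total is at most $t$**. The cost is uneven across rounds: a single round may use $O(\log\log t)$ gradients.

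**Memory Cost.** Each arm stores three vectors $\theta,w,c\in\mathbb R^d$ and a constant number of scalars.

## 5 Theoretical Analysis

### 5.1 Concentration and Convergence of CTS-SA

**Assumption 5.1.** For every $a$ and $x$, the function $\ell_a(x,\cdot)$ is $m_a$-strongly concave and has an $L_a$-Lipschitz gradient.

We let $s_a\le L_a$ be any known constant such that $\mathbb E_\theta e^{\langle u,g_a(X,\theta)\rangle}\le e^{s_a\|u\|^2/2}$ for all $u$ and $\theta$. This imposes no further condition. Lemma B.1 shows that $s_a=L_a$ is always valid and that $s_a\ge m_a$. In particular, $D_a\ge2$.

Wang et al. additionally assume that the density is $\nu_a$-strongly log-concave in $x$ and that $g_a$ is $L_a$-Lipschitz in $x$. Gaussian concentration then allows $s_a=\min\{L_a,L_a^2/\nu_a\}$.

Let $\omega_a=L_a(\|\theta_{a,0}-\theta_a^*\|^2-R_a^2)_+$, which vanishes when the guess $R_a$ is valid.

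**Lemma 5.2 (Convergence of the estimates).** Fix an arm, $n\ge1$ and $x\ge0$, and put $u=(1+x)/n$. With probability at least $1-5e^{\omega-4x}$, both of the following hold:

1. $|\hat\mu(n)-\mu|\le\sqrt{\bar vu}$.
2. If $u\le\alpha$, then $|\hat\mu(n)-\mu|\le20\sqrt{vu}$ and $|\hat v(n)-v|\le v/5$.

The samples are then controlled by the deterministic function

$$\psi_a(u)=\min\big\{\sqrt{600v_au}+G_au,\ \sqrt{\bar v_au}\big\}.$$

**Lemma 5.3 (Concentration of the decision samples).** There are variables $\xi_a(n)\ge0$, determined by the first $n$ estimation steps of arm $a$, such that $\mathbb P(\xi_a(n)>x)\le5e^{4+\omega_a-4x}$ for all real $x$. In every round $t>K$, with $n=n_a$ and $\xi=\xi_a(n)$,

$$
-\psi_a\Big(\frac{1+\xi}n\Big)\le Y_{a,t}-\mu_a\le2\psi_a\Big(\frac{1+\max\{\xi,x_{a,t}\}}n\Big).
$$

Moreover, $Y_{a,t}\ge\mu_a$ whenever $x_{a,t}\ge\xi$.

**Lemma 5.4 (Validity and growth of the certificate).**

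1. For every arm $a$ and $t>K$, we have $\mathbb P(U_{a,t}<\mu_a)\le1/(t\log^2t)$.
2. For each suboptimal arm $a$, there is a constant $\sigma_a>0$ with the following property. Almost surely, if $a$ is pulled infinitely often, then all but finitely many of its pulls trigger a certificate step, and for every $\epsilon>0$,
$$
\liminf_{k\to\infty}\ \frac1k\inf_{\phi_a^\top\theta\ge\mu^*-\epsilon}Q_k(\theta)\ \ge\ \mathcal K_a-\sigma_a\epsilon.
$$

### 5.2 Regret Bound

A subscript $\star$ denotes the maximum over arms, and $C$ denotes a universal constant. The proofs are in Appendices B and C.

**Theorem 5.5 (Regret bound).** Under Assumption 5.1, CTS-SA has the following guarantees.

**(a)** On every instance, whether or not the guesses $R_a$ are valid,

$$
\lim_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_a}.
$$

**(b)** If $\|\theta_{a,0}-\theta_a^*\|\le R_a$ for all $a$, then for every $T\ge K$,

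$$
\mathbb E\,\mathcal R(T)\le C\min\Big\{\sqrt{v_\star KT}+G_\star K\log^2\frac{eT}K,\ \ \sqrt{\bar v_\star KT}\Big\}+2K\Delta_{\max}.
$$

**(c)** If, in addition, arm 1 is the only optimal arm, then for every $T\ge K$,

$$
\mathbb E\,\mathcal R(T)\le C\sum_{a>1}\Big[\Delta_a+\Big(\frac{v_a}{\Delta_a}+G_a\Big)\log\Big(e+\frac{T\Delta_a^2}{v_a}\Big)+\frac{v_1}{\Delta_a}+G_1\log\Big(e+\frac{G_1}{\Delta_a}\Big)\Big].
$$

The same bound holds with every pair $(v_a,G_a)$ replaced by $(\bar v_a,0)$.

**Theorem 5.6 (Lower bound in every family).** Let all arms share one feature and one family satisfying Assumption 5.1. Fix $\theta$, and let $v(\theta)$ be its Cramér–Rao variance. For every algorithm and every $T\ge2\kappa^3K$, some instance with all parameters within $\sqrt{K/(8mT)}$ of $\theta$ has

$$\mathbb E\,\mathcal R(T)\ge\tfrac1{12}\sqrt{v(\theta)KT}.$$

Thus, for parameters in the open ball of radius $R$ around $\theta_0$ and large $T/K$, the minimax regret is of order $\sqrt{KT\sup_\theta v(\theta)}$, with the supremum over that ball. CTS-SA attains it up to a universal factor.

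**Remark 5.7 (Comparison with TS-SA).** Wang et al. prove the bounds

$$
\sum_{a>1}\Big[3\Delta_a+\frac{32}{\Delta_a}\big(v_a^{\rm W}\log(eT)+C_0v_1^{\rm W}\big)\Big]
\quad\text{and}\quad
C\sqrt{v_\star^{\rm W}KT\log(eT)}+3K\Delta_{\max},
$$

where $C_0$ is numerical. Take $\theta_{a,0}$ to be their prior mean, $R_a$ their known radius, and $s_a=\min\{L_a,L_a^2/\nu_a\}$. Their parameter conditions force

$$
v_a^{\rm W}\ge64B_a^2\max\Big\{\kappa_a^2R_a^2,\ \frac{2dL_a^2}{\nu_am_a^2}\Big\}\ge\bar v_a.
$$

Since $\log(e+Tz)\le\log(eT)+z$, the $\bar v$ versions of (b) and (c) imply both bounds up to universal factors at every horizon. Also, $\mathcal K_a\ge m_a\Delta_a^2/(2B_a^2)$ and $L_a^2/\nu_a\ge m_a$. Their coefficient of $\log T$ is therefore at least $2048$ times the one in (a).

**Remark 5.8 (Comparison with sample means).** In their model, the Cramér–Rao inequality gives $v_a\le\operatorname{Var}(X)\le1/\nu_a$, and the ratio can be arbitrarily large. Take $p(x\mid\theta)\propto e^{-h(x-\theta)}$ with $h$ even and $h''\in[1,L]$ continuous. Let $h''=1$ on $[-1,1]$ and $h''(x)=L$ for $|x|\ge1+1/L$. Then $\nu=1$ and the variance is of order one. The outer region has mass of order $L^{-1/2}$, so $v=1/\mathbb Eh''$ is of order $L^{-1/2}$.

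**Remark 5.9 (Dimension).** Dropping the conditions in $x$ is what admits models with $d\ge2$. If those conditions hold and the mean is $\phi^\top\theta$ for all $\theta$, then

$$
m\|\theta-\theta'\|\le\|\mathbb E_\theta g(X,\theta')-\mathbb E_{\theta'}g(X,\theta')\|\le L\big(|\phi^\top(\theta-\theta')|+\sqrt{2/\nu}\big),
$$

which forces $d=1$. Assumption 5.1 covers every smooth, strongly log-concave location family on $\mathbb R^d$ with centered noise and reward $\phi^\top X$.

## 6 Conclusion and Outlook

For strongly concave and smooth log-likelihoods, one pass of gradients and $O(d)$ memory per arm suffice for both the exact logarithmic constant and the minimax scale. These guarantees concern a modified algorithm, and we do not claim them for TS-SA itself. The lower-order constants are conservative, the limit in Theorem 5.5(a) comes without a rate, and we have not studied empirical performance. It remains open whether the exact constant is attainable under these constraints with a bounded number of gradient queries in every round.

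## Appendix A. Notations

Each arm has an infinite i.i.d. sequence of observations, so its estimates are defined for every $n$. Let $\mathcal F_{t-1}$ be the history before round $t$. Counts, caps and the current values $\xi_a(n_a)$ are $\mathcal F_{t-1}$-measurable. Sums over $t$ run over $K<t\le T$, and $N_a=\mathcal T_a(T+1)$.

For a fixed arm, write $r_n=\theta_n-\theta^*$ and $g^*=g(X,\theta^*)$. The operator $\mathbb E_{n-1}$ conditions on the first $n-1$ estimation steps. We call $Z$ *1-sub-Gaussian* if $\mathbb Ee^{\eta Z}\le e^{\eta^2/2}$ for all $\eta$. Such a variable satisfies $\mathbb Ee^{|Z|}\le4$, $\mathbb Ee^{2|Z|}\le16$ and $\mathbb EZ^4\le16$.

## Appendix B. Proofs for Concentration and Convergence

**Proof Structure.** We first show that Assumption 5.1 alone gives a sub-Gaussian score and a quadratic linearization error. A change of measure then controls the SA chain, and averaging reduces its variance to the Cramér–Rao scale.

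**Lemma B.1 (Properties of the score).** Let $r=\theta-\theta^*$.

1. For all $u$, $e^{m\|u\|^2/2}\le\mathbb E_\theta e^{\langle u,g(X,\theta)\rangle}\le e^{L\|u\|^2/2}$. Hence $\mathbb E_\theta g(X,\theta)=0$, and the eigenvalues of $\mathcal I$ lie in $[m,L]$.
2. $\nabla F(\theta)=\mathbb Eg(X,\theta)$ and $\|\nabla F(\theta)+\mathcal Ir\|\le5L^{3/2}\|r\|^2$.
3. If $\|u\|\le m/(24L^{3/2})$, then
$$\log\mathbb Ee^{\langle u,g(X,\theta)+\mathcal Ir\rangle}\le2u^\top\mathcal Iu+6L^{3/2}\|u\|\|r\|^2.$$

*Proof.* Write $g=g(X,\theta)$.

(1) The difference $\langle u,g\rangle-[\ell(X,\theta+u)-\ell(X,\theta)]$ lies between $m\|u\|^2/2$ and $L\|u\|^2/2$. The likelihood ratio has mean one under $\theta$, which gives both inequalities. Expanding at $u=0$ gives the consequences.

(2) The bound $\|g-g^*\|\le L\|r\|$ justifies differentiation under the expectation. Put $\delta=\sqrt L\|r\|$. If $\delta>1$, use $\|\nabla F(\theta)+\mathcal Ir\|\le2L\|r\|$.

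Now let $0<\delta\le1$. Set $\Lambda=\ell(X,\theta)-\ell(X,\theta^*)$ and $\langle r,g^*\rangle=\delta Z$, so that $Z$ is 1-sub-Gaussian. Since $\mathbb E[ge^\Lambda]=0$, every unit vector $w$ satisfies

$$
\langle w,\nabla F(\theta)+\mathcal Ir\rangle=-\mathbb E[\langle w,g-g^*\rangle(e^\Lambda-1)]-\mathbb E[\langle w,g^*\rangle(e^\Lambda-1-\delta Z)].
$$

We have $\delta Z-\delta^2/2\le\Lambda\le\delta Z$. Pinsker's inequality gives $\mathbb E|e^\Lambda-1|\le\delta$, so the first term is at most $\sqrt L\delta^2$. Next,

$$-\delta^2/2\le e^\Lambda-1-\delta Z\le e^{\delta Z}-1-\delta Z\le\delta^2e^{|Z|}.$$

By Cauchy–Schwarz, the second term is at most $4\sqrt L\delta^2$.

(3) Put $\delta=2\sqrt L\|u\|\le1$. The exponential series gives

$$\mathbb Ee^{2\langle u,g^*\rangle}\le1+2u^\top\mathcal Iu+4\delta^3\le e^{4u^\top\mathcal Iu},$$

because $4\delta^3\le2m\|u\|^2$. Hoeffding's lemma gives

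$$\mathbb Ee^{2\langle u,g-g^*-\nabla F(\theta)\rangle}\le e^{2L^2\|u\|^2\|r\|^2}.$$

Combine these by Cauchy–Schwarz, add the deterministic term from (2), and use $\sqrt L\|u\|\le1$. ∎

**Lemma B.2 (Exponential moments of the chain).** Let $W_n=\|r_n\|^2/(2\gamma_n)$ and $\Sigma_n=\sum_{j<n}\|r_j\|^2$. Then

$$
\log\mathbb Ee^{W_n}\le D+\omega\quad(n\ge0),\qquad \log\mathbb Ee^{m\Sigma_n/4}\le D\log(en)+\omega\quad(n\ge1).
$$

*Proof.* Strong concavity gives

$$\langle g_n,r_{n-1}\rangle\le\ell(X,\theta_{n-1})-\ell(X,\theta^*)-\tfrac m2\|r_{n-1}\|^2.$$

Expanding the square in $W_n$, we obtain

$$
W_n\le W_{n-1}-\tfrac m4\|r_{n-1}\|^2+\ell(X,\theta_{n-1})-\ell(X,\theta^*)+\tfrac{\gamma_n}2\|g_n\|^2.
$$

After exponentiation, the likelihood ratio changes the law of $X$ to $p(\cdot\mid\theta_{n-1})$. Under that law, $g_n$ is the score at the data-generating parameter. For an independent standard Gaussian vector $Z$ and $\gamma s\le1/2$,

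$$\mathbb E_\theta e^{\gamma\|g(X,\theta)\|^2/2}=\mathbb E\,\mathbb E_\theta e^{\sqrt\gamma\langle Z,g(X,\theta)\rangle}\le(1-\gamma s)^{-d/2}\le e^{ds\gamma}.$$

Hence

$$
\mathbb E_{n-1}e^{W_n}\le\exp\big(W_{n-1}-\tfrac m4\|r_{n-1}\|^2+ds\gamma_n\big).\tag{7}
$$

Iterating (7) proves the second claim, since $W_0\le LR^2+\omega$ and $\sum_{j=1}^n\gamma_j\le(2/m)\log(en)$.

For the first claim, note that $\frac m4\|r_{n-1}\|^2\ge\frac{m\gamma_n}2W_{n-1}$. Jensen's inequality then gives

$$\log\mathbb Ee^{W_n}\le(1-m\gamma_n/2)\log\mathbb Ee^{W_{n-1}}+ds\gamma_n.$$

The claim follows by induction, because $D\ge2ds/m$. ∎

**Proof of Lemma 5.2.** We may assume that $y=4x-\omega>0$.

*Step 1: the coarse bound.* Let $\bar r=n^{-1}\sum_{j<n}\|r_j\|$. We have $\|r_j\|\le2\sqrt{W_j/(m(j+1))}$. With probability weights $\pi_j\propto(j+1)^{-1/2}$, this gives $mn\bar r^2/16\le\sum_{j<n}\pi_jW_j$. By Jensen's inequality, Lemma B.2 and Markov's inequality, with probability at least $1-e^{-y}$,

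$$
\bar r^2\le\frac{16(D+4x)}{mn}\le\frac{32Du}m.\tag{8}
$$

This proves claim 1. For the remaining steps, assume $u\le\alpha$.

*Step 2: the averaged iterate.* Let $\zeta_i=g_i+\mathcal Ir_{i-1}$, so that $r_i=(\mathrm{Id}-\gamma_i\mathcal I)r_{i-1}+\gamma_i\zeta_i$. Define matrices by $S_n=0$ and $S_i=\mathrm{Id}+(\mathrm{Id}-\gamma_{i+1}\mathcal I)S_{i+1}$, and put $u_i=\gamma_iS_i\phi$. Unrolling the recursion gives

$$
n(\hat\mu(n)-\mu)=\gamma_0^{-1}\langle u_0,r_0\rangle+M,\qquad M=\sum_{i=1}^{n-1}\langle u_i,\zeta_i\rangle.
$$

The $S_i$ are polynomials in $\mathcal I$. Since $\gamma_{i+1}^{-1}=\gamma_i^{-1}+m/2$, backward induction on each eigenspace shows that

$$0\preceq\gamma_iS_i\preceq(\mathcal I-\tfrac m2\mathrm{Id})^{-1}\preceq2\mathcal I^{-1}.$$

Consequently $u_i^\top\mathcal Iu_i\le4v$ and $\|u_i\|\le2\sqrt{v/m}$.

Let $H=96\sqrt v\,\kappa^{3/2}$. The initial term has absolute value at most $4\sqrt{v\kappa(D+\omega)}\le H(D+\omega)/2$. For $|\eta|\le1/H$, Lemma B.1(3) gives

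$$
\mathbb E_{i-1}e^{2\eta\langle u_i,\zeta_i\rangle}\le\exp\big(32\eta^2v+|\eta|H\tfrac m4\|r_{i-1}\|^2\big).
$$

Thus $\mathbb Ee^{2\eta M-|\eta|Hm\Sigma_n/4}\le e^{32\eta^2vn}$. Cauchy–Schwarz, Jensen's inequality and Lemma B.2 yield

$$
\log\mathbb Ee^{\eta M}\le16\eta^2vn+\tfrac12|\eta|H\big(D\log(en)+\omega\big).
$$

Apply Chernoff's bound with $|\eta|=\min\{\sqrt{y/(16vn)},1/H\}$ and add the initial term. With probability at least $1-2e^{-y}$,

$$
n|\hat\mu(n)-\mu|\le16\sqrt{vnx}+HD\log(en)+4Hx.
$$

Since $\log(en)\le4n^{1/4}$ and $D\ge2$, the error is at most $16\sqrt{vu}+6HDu^{3/4}$. For $u\le\alpha$, this is at most $20\sqrt{vu}$.

*Step 3: the variance estimate.* Put $b=B^2/L\le v$ and $f(w)=2\phi^\top w-w^\top\mathcal Iw$. The maximum of $f$ is $v$, attained at $w^*=\mathcal I^{-1}\phi$, and $\|w^*\|\le B/m$. On the ball of radius $B/m$,

$$|f_j|\le258d^2\kappa^4b,\qquad\|\nabla f_j\|\le514d^2\kappa^3B.$$

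Lemma D.1 therefore gives

$$
\hat v(n)\ge\frac1n\sum_{j\le n}f_j(w^*)-\frac{1542d^2\kappa^4b}{\sqrt n}.\tag{9}
$$

For every $w$ in this ball,

$$
|\mathbb E_{j-1}f_j(w)-f(w)|\le b\big(32d\kappa^3\sqrt L\,\|r_{j-1}\|+\tfrac1{16}\big).\tag{10}
$$

Here the first term is the cost of replacing $\tilde g_j$ by the projection of $g^*$, which lies within $L\|r_{j-1}\|$ of it. Removing the projection costs at most $(B/m)^2\,\mathbb E\|g^*\|^4/(256d^2\kappa^2L)$, and $\mathbb E\|g^*\|^4\le16d^2L^2$.

Apply the Azuma–Hoeffding inequality to the upper deviation of $n^{-1}\sum_jf_j(w_j)$ and the lower deviation of $n^{-1}\sum_jf_j(w^*)$ from their averaged conditional means. With probability at least $1-2e^{-4x}$, both are at most $730d^2\kappa^4b\sqrt u$. Together with (8)–(10) and $f(w_j)\le f(w^*)=v$, this gives

$$
|\hat v(n)-v|\le b\Big(\tfrac1{16}+182d\kappa^{7/2}\sqrt{Du}+2272d^2\kappa^4\sqrt u\Big)\le\frac v5.
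$$

A union bound over the three steps completes the proof. ∎

**Proof of Lemma 5.3.** Let $\xi$ be the least nonnegative integer $x$ at which both conclusions of Lemma 5.2 hold. The tail bound follows from that lemma. Put $u_\xi=(1+\xi)/n$.

If $u_\xi\le\alpha$, then $500\hat v(n)\in[400v,600v]$. If $u>\alpha$, then $\hat\psi_n(u)=\sqrt{\bar vu}=\psi(u)$ by the choice of $G$. These two facts and the monotonicity of $\hat\psi_n$ imply

$$
|\hat\mu(n)-\mu|\le\hat\psi_n(u_\xi),\qquad \hat\psi_n(u)\le\psi(\max\{u,u_\xi\})\quad\text{for all }u.
$$

All the claims now follow from the definition of $Y_{a,t}$. ∎

**Proof of Lemma 5.4(1).** The derivative of $\ell(X,\cdot)$ along the segment from $\lambda_k$ to $\vartheta$ is nonincreasing, and $\hat\Lambda_k$ is its right Riemann sum. Hence

$$
0\le\ell(X,\vartheta)-\ell(X,\lambda_k)-\hat\Lambda_k\le L\|\vartheta-\lambda_k\|^2/J_k.\tag{11}
$$

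By strong concavity, $q_k(\theta)\le\ell(X,\vartheta)-\ell(X,\theta)$ for every $\theta$. So $e^{Q(\theta^*)}$ is at most the product of the ratios $p(X\mid\vartheta)/p(X\mid\theta^*)$ over past certificate steps.

Both $\vartheta$ and the decision to make a step are determined before $X$ is drawn. The product therefore has mean one. Since $U_{a,t}<\mu_a$ implies $Q(\theta^*)>\beta_t$, Markov's inequality proves the claim. ∎

## Appendix C. Regret Analysis

We bound separately the cost of underestimating arm 1 and the cost of overestimating the selected arm. Throughout, $(V_a,\Gamma_a)$ is any pair with $\psi_a(u)\le\sqrt{V_au}+\Gamma_au$ for all $u$. The two choices $(600v_a,G_a)$ and $(\bar v_a,0)$ give the two versions of each bound.

Each $\psi_a$ is increasing and concave, with $\psi_a(0)=0$. It is therefore subadditive, and $\psi_a(cu)\le c\psi_a(u)$ for $c\ge1$. Define

$$
\chi_a(n)=(1+\xi_a(n))e^{\xi_a(n)}\psi_a(1/n),\qquad \Phi_a(\delta)=\frac{V_a}\delta+\Gamma_a\log\Big(e+\frac{\Gamma_a}\delta\Big).
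$$

By Lemma 5.3, $\mathbb E[(1+\xi_a(n))^3e^{3\xi_a(n)}]\le Ce^{\omega_a}$. Lemma D.3 then gives, for every $\delta>0$ and every random count $N$,

$$
\mathbb E\sum_{n\ge1}\chi_a(n)\mathbf 1\{\chi_a(n)\ge\delta\}\le Ce^{\omega_a}\Phi_a(\delta),\qquad
\mathbb E\sum_{n\le N}\chi_a(n)\le\delta\,\mathbb EN+Ce^{\omega_a}\Phi_a(\delta).\tag{12}
$$

Let $Z_t=\max_a\min\{Y_{a,t},U_{a,t}\}$ and $\mathcal B_t=\{U_{1,t}<\mu^*\}$. Lemma 5.4(1) gives $\sum_t\mathbb P(\mathcal B_t)\le2$. Define the shortfall $\mathcal S_t$ to be $(\mu^*-Z_t)_+$ outside $\mathcal B_t$ and zero on $\mathcal B_t$.

**Lemma C.1 (Underestimation).** For every $\epsilon\ge0$,

$$
\mathbb E\sum_t\mathcal S_t\mathbf 1\{\mathcal S_t\ge\epsilon\}\le2\sum_{b=1}^K\mathbb E\sum_{n\le N_b}\chi_1(n)\mathbf 1\{\chi_1(n)\ge\epsilon\}.
$$

*Proof.* Condition on $\mathcal F_{t-1}$ and assume that $\mathcal B_t$ fails. Write $\xi=\xi_1(n_1)$ and $\chi=\chi_1(n_1)$. Lemma 5.3 gives $\mathcal S_t\le e^{-\xi}\chi$.

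If $\mathcal S_t>0$, the clipped samples of all arms other than arm 1 are below $\mu^*$. Independently of those samples, $x_{1,t}\ge\xi$ with probability at least $e^{-\xi}/\rho_{1,t}$. In that case the clipped sample of arm 1 is at least $\mu^*$. Therefore

$$\mathbb P(\mathcal S_t>0\mid\mathcal F_{t-1})\le\rho_{1,t}\,e^\xi\,\mathbb P(A_t=1\mid\mathcal F_{t-1}).$$

It follows that

$$\mathbb E[\mathcal S_t\mathbf 1\{\mathcal S_t\ge\epsilon\}]\le\mathbb E[\rho_{1,t}\,\chi\,\mathbf 1\{\chi\ge\epsilon,\ A_t=1\}].$$

Finally, $\rho_{1,t}\le\sum_b\mathbf 1\{N_b\ge n_1\}$, and arm 1 is pulled at most twice at each value of $n_1$. Summing over $t$ proves the lemma. ∎

**Lemma C.2 (Overestimation).** For a suboptimal arm $a$, let

$$O_a=\sum_t\mathbf 1\{A_t=a,\ Y_{a,t}>\mu_a+\Delta_a/2\},\qquad h_a=\frac{16V_a}{\Delta_a^2}+\frac{8\Gamma_a}{\Delta_a}.$$

There is a variable $\Upsilon_a$, not depending on $T$, with $\mathbb E\Upsilon_a\le Ce^{\omega_a}h_a$. For every nonnegative nondecreasing sequence $(z_t)$, it satisfies

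$$
O_a\le2h_a(1+z_T)+2\Upsilon_a+\sum_t\mathbf 1\{E_{a,t}>z_t\}.
$$

*Proof.* If $\epsilon=\sqrt{Vu}+\Gamma u$, then $\epsilon^2\le(V+2\Gamma\epsilon)u$. Thus $\psi_a(u)>\Delta_a/4$ implies $u>1/h_a$. By Lemma 5.3, every counted round satisfies

$$1+\max\{\xi_a(n_a),E_{a,t}\}>n_a/h_a.$$

So $1+\xi_a(n_a)>n_a/h_a$, or $E_{a,t}>z_t$, or $n_a<h_a(1+z_T)$.

Take $\Upsilon_a=\#\{n\ge1:1+\xi_a(n)>n/h_a\}$. Its mean is at most $\sum_{n\ge1}5e^{8+\omega_a-4n/h_a}\le Ce^{\omega_a}h_a$. Each value of $n_a$ accounts for at most two pulls, which gives the bound. ∎

### C.1 Proof of Theorem 5.5(b)

Here every $\omega_a$ is zero. Put $V=V_\star$, $\Gamma=\Gamma_\star$, $\Psi(u)=\sqrt{Vu}+\Gamma u$, $\tau=T/K$ and $\delta=\Psi(1/\tau)$. Let $\Phi$ correspond to $(V,\Gamma)$, and set

$$\mathcal M=\sqrt{VKT}+\Gamma K\log^2(e\tau).$$

Then $\delta T+K\Phi(\delta)\le C\mathcal M$. In each round $t>K$,

$$
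\Delta_{A_t}\le\Delta_{\max}\mathbf 1_{\mathcal B_t}+\mathcal S_t+(Y_{A_t,t}-\mu_{A_t})_+.
$$

Initialization and the first term contribute at most $2K\Delta_{\max}$. The second term contributes at most $C\mathcal M$, by Lemma C.1 with $\epsilon=0$ and (12).

For the third term, let $n_t$ be the count $n_{A_t}$ in round $t$. Suppose $A_t$ was the $j_t$th arm to reach that count. Then $\rho_{A_t,t}\ge j_t$, and each pair $(j_t,n_t)$ occurs at most twice. Put

$$\iota_j=1+\log(K/j),\qquad x_t^*=\max_a(E_{a,t}-\log K)_+.$$

We have $1+x_{A_t,t}\le\iota_{j_t}+x_t^*$, so Lemma 5.3 gives

$$
\tfrac12(Y_{A_t,t}-\mu_{A_t})_+\le\chi_{A_t}(n_t)+\iota_{j_t}\Psi(1/n_t)+\Psi(x_t^*/n_t).\tag{13}
$$

By (12), the first term of (13) has expected sum at most $C\mathcal M$. By Lemma D.3, the second has sum at most $\delta T+C\Phi(\delta)\sum_j\iota_j^3$. This is at most $C\mathcal M$, since

$$\sum_{j\le K}\iota_j^3\le K\int_0^1(1-\log z)^3\,dz=16K.$$

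For the last term, apply $x\le z+2e^{(x-z)/2}$ with $z=2\log_+(\tau/n)$ to obtain

$$
\Psi(x/n)\le\Psi\big(2\log_+(\tau/n)/n\big)+\Psi\big(2e^{x/2}/\tau\big).
$$

A union bound gives $\mathbb P(x_t^*>x)\le e^{-x}$, so $\mathbb Ee^{x_t^*/2}\le2$. By Jensen's inequality, the expected sum of the last term is at most

$$
2K\sum_{n\le\tau}\Psi\big(2\log(\tau/n)/n\big)+T\,\Psi(4/\tau)\le C\mathcal M.
$$

Here we used $\sum_{n\le\tau}\sqrt{\log(\tau/n)/n}\le\sqrt{2\pi\tau}$, by comparison with the integral, and $\sum_{n\le\tau}\log(\tau/n)/n\le\log^2(e\tau)$. ∎

### C.2 Proof of Theorem 5.5(c)

Let $\epsilon=\min_{a>1}\Delta_a/2$. Suppose a suboptimal arm $a$ is pulled outside $\mathcal B_t$, in a round not counted by $O_a$. Then $\mathcal S_t\ge\Delta_a/2$. Hence

$$
\mathbb E\,\mathcal R(T)\le3\sum_{a>1}\Delta_a+2\,\mathbb E\sum_t\mathcal S_t\mathbf 1\{\mathcal S_t\ge\epsilon\}+\sum_{a>1}\Delta_a\mathbb EO_a.
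$$

Apply Lemma C.1 to the middle term. For $b=1$, use the first bound in (12) with $\delta=\epsilon$. For $b>1$, use the second with $\delta=\Delta_b/8$. The middle term is then at most

$$\tfrac12\mathbb E\,\mathcal R(T)+C\sum_{b>1}\Phi_1(\Delta_b).$$

Lemma C.2 with the constant sequence $z_t=\log(e+T/h_a)$ gives $\mathbb EO_a\le Ch_a\log(e+T/h_a)$. Substituting and moving $\frac12\mathbb E\,\mathcal R(T)$ to the left proves the claim. ∎

### C.3 Proof of Lemma 5.4(2)

From now on, the $\omega_a$ are arbitrary.

*Step 1: pull counts and the target mean.* For each $\epsilon>0$, Lemma C.1 and (12) give

$$
\mathbb E\,\#\{t>K:Z_t\le\mu^*-\epsilon\}\le2+CKe^{\omega_1}\Phi_1(\epsilon)/\epsilon<\infty.\tag{14}
$$

Combine this for $\epsilon=\Delta_a/2$ with Lemma C.2 for $z_t=2\log t$. For every suboptimal $a$, we obtain an integrable variable $\Upsilon_a'$ such that

$$
\mathcal T_a(T+1)\le4h_a\log T+\Upsilon_a'\qquad\text{for all }T\ge K.\tag{15}
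$$

Almost surely, the condition in step 5 of the algorithm therefore holds at all late pulls of $a$. Also, the most-pulled arm is eventually optimal.

Lemma B.2 and the Borel–Cantelli lemma give $\|r_n\|^2=O(\log n/n)$ almost surely, for every arm. The most-pulled arm has at least $(t-1)/K$ pulls, so almost surely

$$(y_t-\mu^*)^2=O(\log t/t).\tag{16}$$

*Step 2: the hardest alternative.* Fix a suboptimal arm and omit its index. The function $F$ is $m$-strongly concave with $L$-Lipschitz gradient. Let $\lambda^*$ maximize it on $\{\phi^\top\theta=\mu^*\}$. Then $\nabla F(\lambda^*)=-\sigma\phi$ for some $\sigma$, and

$$F(\theta)\le F(\lambda^*)-\sigma(\phi^\top\theta-\mu^*)\qquad\text{for all }\theta.$$

Taking $\theta=\theta^*$ shows that $\sigma>0$. The same inequality and continuity then give $\mathcal K_a=-F(\lambda^*)$.

*Step 3: convergence of the anchors.* Let $t_k$ be the round of the $k$th certificate step. Put $\varepsilon_k=(y_{t_k}-\mu^*)/B$ and $z_k=P(c_k-\lambda^*)$. Then $\lambda_k=\lambda^*+z_{k-1}+\varepsilon_k\phi/B$. Since $z_{k-1}$ is orthogonal to $\nabla F(\lambda^*)$,

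$$
\langle z_{k-1},\nabla F(\lambda_k)\rangle\le-m\|z_{k-1}\|^2+L|\varepsilon_k|\|z_{k-1}\|\le-\frac m2\|z_{k-1}\|^2+\frac{L^2}{2m}\varepsilon_k^2.
$$

Moreover, $\mathbb E\|g(X,\lambda)\|^2\le2dL+2L^2\|\lambda-\theta^*\|^2$. Condition on everything that precedes the observation in round $t_k$. By (6), for a constant $c$ depending on the instance,

$$
\mathbb E[\|z_k\|^2\mid\text{past}]\le\Big(1+\frac c{k^2}\Big)\|z_{k-1}\|^2+c\Big(\frac{\varepsilon_k^2}k+\frac1{k^2}\Big)-\frac{\|z_{k-1}\|^2}k.
$$

Since $t_k\ge k$, (16) gives $\sum_k\varepsilon_k^2/k<\infty$ almost surely. Apply Lemma D.2 round by round, with zero increments in rounds that have no certificate step for this arm. It shows that $\|z_k\|^2$ converges and that $\sum_k\|z_{k-1}\|^2/k<\infty$. If there are infinitely many steps, the limit must be zero, so $\lambda_k\to\lambda^*$.

*Step 4: growth.* Work on the event that the arm is pulled infinitely often. Let $X_k$ be the observation used in step $k$. We have $\lambda_k\to\lambda^*$, $\vartheta\to\theta^*$ and $J_k\to\infty$. By (11) and Lipschitz continuity of the gradient,

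$$
\begin{aligned}
q_k(\lambda^*)&=\ell(X_k,\theta^*)-\ell(X_k,\lambda^*)+o(1)\,\big(1+\|g(X_k,\theta^*)\|\big),\\
\nabla q_k(\lambda^*)&=-g(X_k,\lambda^*)+o(1).
\end{aligned}
$$

The sequence $(X_k)$ omits only finitely many of the arm's i.i.d. observations. The strong law of large numbers thus gives $Q_k(\lambda^*)/k\to\mathcal K_a$ and $\nabla Q_k(\lambda^*)/k=\sigma\phi+\eta_k$, with $\eta_k\to0$.

The Hessian of $Q_k/k$ is $m\,\mathrm{Id}$. Completing the square gives, for every $\theta$,

$$
\frac{Q_k(\theta)}k\ge\frac{Q_k(\lambda^*)}k+\sigma(\phi^\top\theta-\mu^*)-\frac{\|\eta_k\|^2}{2m}.
$$

Taking the infimum over $\phi^\top\theta\ge\mu^*-\epsilon$ proves the claim. ∎

### C.4 Proof of Theorem 5.5(a)

Fix a suboptimal arm $a$ and $0<\epsilon<\mathcal K_a/\sigma_a$. By (14), almost surely every late pull of $a$ has $U_{a,t}\ge Z_t>\mu^*-\epsilon$. Its current certificate then satisfies $Q_k(\theta)\le\beta_t$ for some $\theta$ with $\phi_a^\top\theta>\mu^*-\epsilon$.

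If $a$ is pulled infinitely often, Lemma 5.4(2) shows that at these pulls

$$k\,(\mathcal K_a-\sigma_a\epsilon-o(1))\le\beta_t,\qquad k=\mathcal T_a(t)-O(1).$$

Apply this at the last pull up to time $T$, and let $\epsilon\downarrow0$ along a sequence. Since $\beta_T/\log T\to1$,

$$\limsup_{T\to\infty}\frac{\mathcal T_a(T+1)}{\log T}\le\frac1{\mathcal K_a}\qquad\text{almost surely}.$$

This also holds if $a$ is pulled finitely often.

By (15), for $T\ge\max\{K,3\}$ the ratios are dominated by the integrable variable $4h_a+\Upsilon_a'$. The reverse Fatou lemma transfers the bound to expectations. The algorithm thus has logarithmic regret on every instance, so (1) applies and gives the matching lower bound. ∎

### C.5 Proof of Theorem 5.6

We use the standard two-instance argument. Let $\mathcal I$ and $v$ be evaluated at $\theta$. Put $\Delta=\sqrt{vK/(8T)}$ and $r=\Delta\mathcal I^{-1}\phi/v$. Then $\phi^\top r=\Delta$ and $m\|r\|^2\le r^\top\mathcal Ir=K/(8T)$. Integrating Lemma B.1(2) along the segment from $\theta$ to $\theta+r$ gives

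$$
\mathrm{KL}\big(p(\cdot\mid\theta)\,\|\,p(\cdot\mid\theta+r)\big)\le\tfrac12r^\top\mathcal Ir+\tfrac53L^{3/2}\|r\|^3\le\frac K{8T},
$$

where the last step uses $T\ge2\kappa^3K$.

When all arms have parameter $\theta$, some arm $a$ has $\mathbb EN_a\le T/K$. Change its parameter to $\theta+r$. By the chain rule, the divergence between the two laws of the history is at most $1/8$. Pinsker's inequality then gives $\mathbb EN_a\le T/K+T/4\le3T/4$ in the new instance. Its regret is at least $\Delta T/4\ge\sqrt{vKT}/12$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Zinkevich, 2003; Hazan, 2016, Theorem 3.1).** Let $f_1,f_2,\dots$ be concave on a closed convex set of diameter $a$, with gradient norms at most $b$. Projected gradient ascent with steps $a/(b\sqrt j)$ satisfies $\sum_{j\le n}(f_j(w)-f_j(w_j))\le\frac32ab\sqrt n$ for every $n$ and every $w$ in the set.

**Lemma D.2 (Robbins and Siegmund, 1971).** Let $V_t,a_t,b_t,c_t$ be nonnegative and adapted to $(\mathcal G_t)$, with $\mathbb E[V_{t+1}\mid\mathcal G_t]\le(1+a_t)V_t+b_t-c_t$. Almost surely on $\{\sum_t(a_t+b_t)<\infty\}$, the sequence $V_t$ has a finite limit and $\sum_tc_t<\infty$.

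**Lemma D.3.** Let $\Psi(u)=\sqrt{Vu}+\Gamma u$ and $\delta>0$. Put $\varphi(z)=\min\{z,z^3/\delta^2\}$. Then $cz\mathbf 1\{cz\ge\delta\}\le c^3\varphi(z)$ for all $c\ge1$ and $z\ge0$, and

$$\sum_{n\ge1}\varphi(\Psi(1/n))\le C\Big[\frac V\delta+\Gamma\log\Big(e+\frac\Gamma\delta\Big)\Big].$$

*Proof.* The first claim follows from $cz\mathbf 1\{cz\ge\delta\}\le\varphi(cz)\le c^3\varphi(z)$. For the second, use $\varphi(y+z)\le8\varphi(y)+8\varphi(z)$. We have

$$\sum_{n\ge1}\varphi\big(\sqrt{V/n}\big)\le\int_0^\infty\varphi\big(\sqrt{V/z}\big)\,dz=\frac{4V}\delta.$$

If $\Gamma>0$, splitting the sum at $n_0=\lceil\Gamma/\delta\rceil$ gives $\sum_{n\ge1}\varphi(\Gamma/n)\le\Gamma\log(en_0)+\Gamma/2$. ∎
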